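# EXACT ORDER OF COMPLEXITY OF SEPARATING PLANE METHODS WITH AND WITHOUT CLIPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The dimension-free worst-case number of iterations is found, up to absolute constants, for the full-memory separating plane method and for its clipped version SPACLIP. Let the objective be convex and 1-Lipschitz, with a minimizer within distance $R\ge1$ of the initial point, and let $\Omega\ge2$ be the a priori bound on the initial error used by the methods. For small $\varepsilon$, the first method needs $\Theta\big((R/\varepsilon)^2\psi(\Omega R/\varepsilon)\big)$ iterations and the second needs $\Theta\big((R/\varepsilon)^2\psi(\Omega)\big)$, where $\psi(t)\sim\ln t/\ln\ln t$. Thus, the standard method has a suboptimal order in $\varepsilon$, and clipping restores the optimal order. It is also shown that clipping gives a rate without a global Lipschitz bound. A variant with an explicit shift attains the optimal order with one oracle call per iteration.*

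**Keywords:** *convex optimization, separating plane method, clipping, worst-case complexity.*

## INTRODUCTION

Let $\Re^n$ be a Euclidean space with the scalar product $x\cdot y$, and let $f$ be a finite convex function on it that attains its minimum. We consider the minimization of $f$ with an oracle that returns the value of $f$ and one subgradient at a requested point.

Suppose that $f$ is 1-Lipschitz and that a minimizer lies within distance $R$ of the initial point. In high dimension, accuracy $\varepsilon$ then requires of the order of $K^2$ oracle calls, where $K=R/\varepsilon$ [1]. Kelley's cutting plane method [2] is far from this bound, while its stabilized versions [3, 4] attain it. When $R$ is unknown, the bound is attained up to a doubly logarithmic factor by the subgradient scheme of [5], and in order by the recent bundle-level method of [6].

Nurminski's separating plane method (SPM) [7] follows a different principle: it projects a point onto an inner approximation of the epigraph of the conjugate function. Vorontsova and Nurminski [8] proposed clipping this epigraph at the level given by Kelley's estimate. They stated a convergence theorem without a rate for the resulting algorithm SPACLIP. They also observed experimentally that its advantage grows with the dimension and the required accuracy. This raises the question studied here: *does clipping change the order of complexity, and by exactly how much?*

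The classical argument for perceptron and minimum-norm-point methods [9–11] does not decide this. Its estimate is quadratic in the size of the set being approximated, and the relevant part of the epigraph is very tall. If $\Omega$ is the a priori bound on the initial error used in [8], that argument gives $O(\Omega^2K^4)$ iterations for the SPM and $O(\Omega^2K^2)$ for SPACLIP. We know of no sharper dimension-free analysis of either method.

Put
$$\psi(t)=\frac{\ln(t+16)}{\ln\ln(t+16)}.$$
Theorems 1 and 2 show that, in the range
$$R\ge1,\qquad \Omega\ge2,\qquad 0<\varepsilon\le\min\{R/100,\ \Omega/4\},\tag{1}$$
the worst-case numbers of iterations over all dimensions are
$$N_{\rm SPM}=\Theta\big(K^2\psi(\Omega K)\big),\qquad N_{\rm SPACLIP}=\Theta\big(K^2\psi(\Omega)\big).\tag{2}$$
The constants are absolute, and the lower estimates are attained in dimension $O(K^2)$. Theorem 3 shows that, without a global Lipschitz bound, the gain from clipping can be arbitrarily large.

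An iteration of SPACLIP includes an exact one-dimensional search, whose cost is not counted in (2). Theorem 4 therefore gives a variant without this search. It needs no bound $\Omega$, and it reaches accuracy $\varepsilon$ on the same class in $\lceil64K^2+\log_2R\rceil$ iterations of one oracle call each.

Several ideas are borrowed. Inequality (13) below is a perturbed form of Radzik's inequality for the discrete Newton method [12], and estimates of the type $\ln/\ln\ln$ are familiar in that setting [13]. The use of a radial search in place of a Lipschitz assumption is due to Renegar [14] and Grimmer [15]. Pulling a trial point toward an interior point is the idea of in-out separation [16]. Running lower estimates of the distance to a solution are used in [17].

## PROJECTION ALGORITHMS SPM AND SPACLIP

As in [8], we assume that $f(0)=0$ and that a number $\Omega>\omega_*=-\min f=f^*(0)$ is given, where $f^*(g)=\sup_x\{g\cdot x-f(x)\}$. Let $x^*$ be a minimizer with $\|x^*\|\le R$, and put $M=\max_{\|x\|\le1}f(x)$. Every point $(g,\mu)\in\operatorname{epi}f^*$ satisfies
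$$\mu\ge0,\qquad \|g\|\le M+\mu.\tag{3}$$
The two algorithms have the following form.

**Step 0.** Put $k=0$, $x_0=0$, and $a_0=(g_0,0)$, where $g_0\in\partial f(0)$.

**Step 1.** Put $\omega_k=-\min_{i\le k}f(x_i)$ and $D_k=\operatorname{co}\{(0,\Omega),a_0,\dots,a_k\}$. If $(0,\omega_k)\in D_k$, stop, since the record is optimal.

**Step 2.** Let $(z_k,\xi_k)$ be the vector from $(0,\omega_k)$ to its projection onto $D_k$. Put $\bar x_k=-z_k/\xi_k$.

**Step 3.** In the SPM, put $\upsilon_k=\infty$ and $\lambda_k=1$. In SPACLIP, compute Kelley's level $\upsilon_k=\min\{\mu:(0,\mu)\in D_k\}$, and let $\lambda_k$ minimize $\lambda\,(f(\bar x_k/\lambda)+\upsilon_k)$ over $\lambda\ge1$.

**Step 4.** Put $x_{k+1}=\bar x_k/\lambda_k$, and let $a_{k+1}=(g_{k+1},\mu_{k+1})$ solve the problem
$$\max\{g\cdot\bar x_k-\mu:\ (g,\mu)\in\operatorname{epi}f^*,\ \mu\le\upsilon_k\}.\tag{4}$$
Increase $k$ by one and return to Step 1.

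The point $(0,\Omega)$ is included in $D_k$ as in the convergence proof of [8]. A solution of (4) has $g_{k+1}\in\partial f(x_{k+1})$. In the SPM, every subgradient gives a solution. In SPACLIP, this may fail at a kink of $f$, and we understand the algorithm as choosing a subgradient that solves (4), which is how it is derived in [8].

Denote the error of the record by $\delta_k=\omega_*-\omega_k$. Only indices with $\delta_k>0$ are considered below. For them, $\upsilon_k\ge\omega_*>0$, so $\lambda_k$ exists. In SPACLIP, the admissible set of (4) is compact by (3), and $a_0$ satisfies its last constraint strictly. Lagrangian duality therefore gives, as in [8, formula (4)],
$$g_{k+1}\cdot\bar x_k-\mu_{k+1}=\lambda_k\big(f(x_{k+1})+\upsilon_k\big)-\upsilon_k\ge f(x_{k+1}).$$
The inequality holds because $f+\upsilon_k\ge0$ and $\lambda_k\ge1$. In the SPM, the left side equals $f(x_{k+1})$.

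It is convenient to rescale the normal of the separating plane. For $a=(g,\mu)$ and $w=(y,\tau)\in\Re^n\times\Re$, define
$$L_{a,\omega}(w)=1+g\cdot y-(\mu-\omega)\tau.$$
Put $w_k=(y_k,\tau_k)=(-z_k,\xi_k)/\|(z_k,\xi_k)\|^2$, so that $\bar x_k=y_k/\tau_k$. By the optimality condition for a projection, $w_k$ satisfies the system
$$L_{a,\omega_k}(w)\le0,\qquad a\in D_k.\tag{5}$$
It is the shortest solution, as is seen by taking the projection itself for $a$.

We record the properties of $w_k$ that hold for both algorithms. The inequality for $(0,\Omega)$ gives a lower bound on $\tau_k$. Since $\mu\ge g\cdot x^*+\omega_*$ on $\operatorname{epi}f^*$, the vector $(x^*,1)/\delta_k$ satisfies (5). Hence,
$$\tau_k\ge1/\Omega,\qquad \|w_k\|\le\sqrt{1+R^2}/\delta_k.\tag{6}$$
For $i<k$, the vector $w_k/(1+(\omega_k-\omega_i)\tau_k)$ satisfies the $i$th system. Therefore,
$$w_i\cdot(w_k-w_i)\ge\|w_i\|^2(\omega_k-\omega_i)\tau_k,\tag{7}$$
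$$\|w_k\|^2-\|w_i\|^2\ge\|w_k-w_i\|^2+2\|w_i\|^2(\omega_k-\omega_i)\tau_k.\tag{8}$$
The optimal value of (4) is at least $f(x_{k+1})\ge-\omega_{k+1}$, which means that
$$L_{a_{k+1},\omega_{k+1}}(w_k)\ge1.\tag{9}$$
Finally, the levels $\upsilon_k$ do not increase, so each later point is admissible in each earlier problem (4). Thus, for every $\omega$,
$$L_{a_{k+1},\omega}(w_i)\le L_{a_{i+1},\omega}(w_i),\qquad i<k.\tag{10}$$
The classical argument does not use (10). This property is what reduces the dependence on the height of the epigraph from quadratic to sublogarithmic.

## COMPLEXITY OF THE METHODS

Let $F(R,\Omega)$ be the class of convex 1-Lipschitz functions, in any finite dimension, with $f(0)=0$, $\min f>-\Omega$, and a minimizer of norm at most $R$. The case of a Lipschitz constant $G$ reduces to this one on dividing $f$, $\Omega$, and $\varepsilon$ by $G$, which does not change the trial points.

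**THEOREM 1.** There is an absolute constant $C$ such that, under conditions (1) and for every $f\in F(R,\Omega)$, the error $\delta_k\le\varepsilon$ is reached within $CK^2\psi(\Omega K)$ iterations of the SPM and within $CK^2\psi(\Omega)$ iterations of SPACLIP.

**Proof.** We count the indices $k$ with $\delta_k>\varepsilon$. For them, $\|w_k\|^2\le2K^2$ by (6). All $g_i$ have norm at most 1, so inequality (5) for $a_0$ gives
$$\|y_k\|\ge1+\omega_k\tau_k\ge1.\tag{11}$$

Put $B=\Omega$ for SPACLIP and $B=2\Omega K$ for the SPM. In both cases, $0\le\mu_{k+1}\le B$. For SPACLIP, this follows from $\upsilon_k\le\Omega$. For the SPM, (6) gives
$$\mu_{k+1}\le\|\bar x_k\|+\omega_*\le\sqrt2K\Omega+\Omega\le B.$$
Let $S$ be the largest integer $t$ with $(\sqrt t/3)^t\le B$. Then $S\ge9$ and $S=O(\psi(B))$.

Denote the violation of the new inequality by $V_k=L_{a_{k+1},\omega_k}(w_k)$. By (11),
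$$V_k\le1+\|y_k\|+\omega_k\tau_k\le2\|y_k\|<3K.$$
We distinguish two cases.

**1.** *Indices with $V_k\ge1/2$.* Take $v\in\{1/2,1,2,4,\dots\}$ with $v\le3K$, and put $d=v/4$. For each integer $q\ge0$, form the group of indices satisfying
$$v\le V_k<2v,\qquad qd^2\le\|w_k\|^2<(q+1)d^2.$$
The number of nonempty groups is at most
$$\sum_v\Big(\frac{32K^2}{v^2}+1\Big)\le\sum_v\frac{41K^2}{v^2}\le219K^2.$$

Fix a group. By (8), any two of its vectors $w_k$ are at distance at most $d$. Let $\bar\omega$ be the value of $\omega_k$ at its first index, and put
$$L_k=L_{a_{k+1},\bar\omega},\qquad b_k=\mu_{k+1}-\bar\omega,\qquad U_k=L_k(w_k).$$
Then $|b_k|\le B$. By (7) and (11), we have $0\le(\omega_k-\bar\omega)\tau_k\le d$. Since $U_k=V_k-(\omega_k-\bar\omega)\tau_k$, it follows that $3d\le U_k\le8d$.

Let $i<k$ belong to the group. From (5) and $\bar\omega\le\omega_k$, we get $L_i(w_k)\le0$. Consequently,
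$$b_i(\tau_k-\tau_i)\ge U_i-\|y_k-y_i\|\ge2d.\tag{12}$$
Since $|\tau_k-\tau_i|\le d$, every index $i$ of the group except the last has $|b_i|\ge2$. Divide these indices into two classes according to the sign of $b_i$.

Let $i<k$ be consecutive indices of one class. By (10),
$$U_i\ge L_k(w_i)\ge U_k-\|y_k-y_i\|+b_k(\tau_k-\tau_i).$$
The ratio $b_k/b_i$ is positive, so (12) yields
$$2d\,\frac{b_k}{b_i}\le U_i-U_k+\|y_k-y_i\|.\tag{13}$$
Sum (13) over $t\ge1$ successive pairs of the class. The differences $U_i-U_k$ sum to at most $5d$. By (8) and the Cauchy–Schwarz inequality, the norms sum to at most $d\sqrt t$. Thus, the $t$ ratios $b_k/b_i$ have sum at most $3\sqrt t$.

Their product telescopes and is at least $2/B$. The inequality between the arithmetic and geometric means gives
$$2/B\le(3/\sqrt t)^t,$$
whence $t\le S$. Each class therefore has at most $S+1$ indices, and the group has at most $2S+3$.

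**2.** *Indices with $V_k<1/2$.* For such an index, (9) implies $(\omega_{k+1}-\omega_k)\tau_k>1/2$. Group these indices by the integer part of $\|w_k\|^2$. There are at most $2K^2$ nonempty groups. For $i<k$ in one group, (8) and (11) give
$$1>\|w_k\|^2-\|w_i\|^2\ge\|w_i\|^2\,\frac{\tau_k}{\tau_i}\ge\frac{\tau_k}{\tau_i}.\tag{14}$$
In particular, $\tau_k<\tau_i/\|w_i\|^2\le1$. After the first index is removed, all $\tau_k$ of the group thus lie in $[1/\Omega,1]$.

Consider $t\ge1$ successive pairs of the remaining indices. By (14), the ratios $\tau_k/\tau_i$ have sum at most 1, while their product is at least $1/\Omega$. Hence, $t^t\le\Omega\le B$ and $t\le S$. The group has at most $S+2$ indices.

Altogether, at most $219K^2(2S+3)+2K^2(S+2)=O(K^2\psi(B))$ indices have $\delta_k>\varepsilon$. The theorem is proved. ■

## ATTAINABILITY OF THE ESTIMATES

The proof of Theorem 1 shows where iterations can be lost. While $y$ is almost fixed, the algorithm may run Newton's method in the single variable $\tau$. We now construct a function on which this run is restarted of the order of $K^2$ times.

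**THEOREM 2.** There is an absolute constant $c>0$ with the following property. Under conditions (1), for each of the two algorithms there are a polyhedral function $f\in F(R,\Omega)$ of at most $K^2$ variables and a subgradient $g_0\in\partial f(0)$ such that $\delta_k=2\varepsilon$

- for all $k\le cK^2\psi(\Omega K)$ in the case of the SPM;
- for all $k\le cK^2\psi(\Omega)$ in the case of SPACLIP.

Once $g_0$ is chosen, these iterations are uniquely determined.

**Proof.** Put $B=\Omega K/8$ for the SPM and $B=\Omega$ for SPACLIP. Let $m\ge0$ be the largest integer with $(5m)^m<B$, where $0^0=1$. Then $m+1\ge c'\psi(B)$ for an absolute constant $c'>0$. Put
$$Y=K/4\ge25,\qquad P=\lfloor K^2/1600\rfloor\ge K^2/2000,\qquad b_j=(5m)^{m+1-j}\quad(1\le j\le m).$$
Note that $5\le b_j<B\le\Omega Y/2$.

For $x=(x^0,\dots,x^P)$, introduce the linear forms $u_0=10x^0/Y$ and $u_p=x^p$ for $p\ge1$. Let $f$ be the maximum of the constant $-2\varepsilon$ and the affine functions
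$$h_0=-\frac{u_0}{10},\qquad h_p=\frac{u_{p-1}}{10}-\frac{u_p}{5},\qquad l_{p,j}=\Big(\frac{b_j}{\Omega}-1-\frac jm\Big)\frac{u_0}{10}+\frac{u_{p-1}-u_p}{2}-b_j,$$
where $1\le p\le P$ and $1\le j\le m$. If $m=0$, the pieces $l_{p,j}$ are absent. The pieces $l_{p,1},\dots,l_{p,m}$ will produce the $p$th Newton run, and $h_p$ will undo it.

**1.** *The function belongs to the class.* Clearly, $f(0)=0$. The coefficient of $x^0$ in $l_{p,j}$ lies in $[-2/Y,\ 1/2+4/Y]$, so the squared norm of its gradient is at most $0.66^2+1/2<1$. The gradients of $h_0,\dots,h_P$ also have norm less than 1.

To a piece $l(x)=g\cdot x-\mu$ we associate
$$L[l](w)=1+g\cdot y-\mu\tau=1+\tau\,l(y/\tau).$$
Suppose that $y^0=Y$ and $\tau=1/\Omega+s$. With the forms $u_q$ evaluated at $y$, we have $u_0=10$ and
$$L[h_0]=0,\qquad L[h_q]=1+\frac{u_{q-1}}{10}-\frac{u_q}{5},\qquad L[l_{q,i}]=\frac{u_{q-1}-u_q}{2}-\frac im-b_is.\tag{15}$$
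All these values are nonpositive for $y=(Y,10,\dots,10)$ and $\tau=1/(2\varepsilon)>1/\Omega$. Hence, $x^*=2\varepsilon y$ is a minimizer, $\min f=-2\varepsilon>-\Omega$, and $\|x^*\|=2\varepsilon\sqrt{Y^2+100P}\le R$.

**2.** *The states of the algorithm.* Take $g_0=\nabla h_0$, and first consider the iterations without clipping. For $1\le p\le P$ and $0\le j\le m$, we say that the algorithm is in state $(p,j)$ if $\omega_k=0$ and the pieces found so far are exactly
$$h_0,\dots,h_{p-1};\qquad l_{q,i}\ \ (q<p,\ 1\le i\le m);\qquad l_{p,1},\dots,l_{p,j}.$$
The initial state is $(1,0)$. We claim that in state $(p,j)$ the shortest solution of (5) is
$$y^0=Y,\quad y^q=10\ \ (1\le q<p),\quad y^p=\zeta_j,\quad y^q=0\ \ (q>p),\quad \tau=1/\Omega+s_j.\tag{16}$$
Here, $\zeta_0=s_0=0$. For $j\ge1$, the two numbers are defined by
$$\zeta_j=\frac{1/\Omega+s_j}{2b_j},\qquad b_js_j+\frac{\zeta_j}{2}=5-\frac jm.$$
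These equations give
$$s_j=\frac{5-j/m-1/(4b_j\Omega)}{b_j+1/(4b_j)}\in(0,1).$$
It follows that, for $j\ge1$,
$$0<\zeta_j<0.15,\qquad 3<b_js_j<5.\tag{17}$$

**3.** *Admissibility and minimality of (16).* By (15), the inequalities of $h_0,\dots,h_{p-1}$ are active at (16), and $L[l_{q,i}]<0$ for $q<p$. For the pieces of the current run,
$$T_i:=L[l_{p,i}]=5-\frac im-b_is_j-\frac{\zeta_j}{2}.$$
If $j\ge1$, then $T_j=0$. For $i<j$, we have $b_is_j\ge5m\,b_js_j>15$, so $T_i<0$. Also, $\tau\ge1/\Omega$. Thus, (16) satisfies (5).

For minimality, it suffices to write (16) as a nonnegative combination of the vectors $(-g,\mu)$ of active inequalities. We subtract such vectors one at a time.

If $j=0$, the inequality of $(0,\Omega)$ is active, and we use it to remove the coordinate $\tau$. If $j\ge1$, we subtract the vector of $l_{p,j}$ with the coefficient $\tau/b_j<0.3$. By the definition of $\zeta_j$, this removes both $\tau$ and $y^p$. It does not decrease $y^1,\dots,y^{p-1}$, and it decreases $y^0$ by less than $1/Y$.

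In either case, the remainder is nonnegative and supported on $y^0,\dots,y^{p-1}$. For $q=p-1,\dots,1$ in turn, subtract the nonnegative multiple of the vector of $h_q$ that removes $y^q$. The only other effect is to increase $y^{q-1}$. What is left is a nonnegative multiple of the vector of $h_0$. This proves the claim.

**4.** *The next piece.* The pieces attaining $f(\bar x_k)$ are those with the largest value of $L$ at (16). By (15) and (17),
$$1.9<L[h_p]\le2,\qquad L[h_q]<1.1,\qquad L[l_{q,i}]<1\qquad(q>p).$$
The constant piece has $L<1$, and the pieces already found have $L\le0$. Hence, for $j=m$ the unique largest piece is $h_p$.

Let $j<m$. Then $0\le b_{j+1}s_j<1/m$, and therefore
$$T_{j+1}>5-\frac{j+2}{m}-\frac{\zeta_j}{2}\ge T_i\qquad(i\ge j+2).$$
The middle expression exceeds 2, so the unique largest piece is $l_{p,j+1}$.

In both cases, the largest value of $L$ exceeds 1. This means that $f(\bar x_k)>0$, and the record does not change. The algorithm passes from $(p,j)$ to $(p,j+1)$ when $j<m$, and from $(p,m)$ to $(p+1,0)$ when $p<P$. Consequently, $\delta_k=2\varepsilon$ for all $k\le P(m+1)$.

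**5.** *The algorithm SPACLIP.* Now $B=\Omega$. Along the direction with $u_p=H^p$, $0\le p\le P$, every nonconstant piece strictly decreases if $H$ is large. Hence, no convex combination of their gradients vanishes, and $\upsilon_k=\Omega$ in every state.

All pieces $g\cdot x-\mu$ of $f$ have $\mu<\Omega$. Therefore, the function
$$\lambda\big(f(\bar x_k/\lambda)+\Omega\big)=\max_{(g,\mu)}\{g\cdot\bar x_k+\lambda(\Omega-\mu)\},$$
with the maximum taken over the pieces, strictly increases in $\lambda$. Thus, $\lambda_k=1$, and the unique unclipped solution of (4) is also its unique clipped solution. The algorithm SPACLIP passes through the same states. The theorem is proved. ■

Theorems 1 and 2 establish (2). For fixed $R$ and $\Omega$, the worst-case error after $k\to\infty$ iterations therefore has the order
$$\sqrt{\frac{\ln k}{k\,\ln\ln k}}\quad\text{for the SPM},\qquad \frac1{\sqrt k}\quad\text{for SPACLIP}.$$

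The proof of Theorem 1 uses only the fact that the levels $\upsilon_k$ do not increase and lie in $[\omega_*,\Omega]$. Both estimates for SPACLIP thus remain valid for the constant level $\upsilon_k=\Omega$. In the worst case, the gain comes from clipping itself, and recomputing Kelley's level does not improve its order.

## USING THE ALGORITHMS WITHOUT A GLOBAL LIPSCHITZ BOUND

By (3), clipping also bounds the subgradients that enter $D_k$. This separates the two methods much more strongly.

**THEOREM 3.** (a) Let $f$ be any finite convex function with $f(0)=0$, $\min f>-\Omega$, and a minimizer of norm at most $R$. Then SPACLIP satisfies
$$\delta_k\le\frac{(M+2\Omega)\sqrt{1+R^2}}{\sqrt k},\qquad k\ge1.$$

(b) For every $N\ge1$, there is such a function with $M=R=1$ and $\Omega=2$ on which the SPM, with a suitable choice of subgradients, has $\delta_N=1$.

**Proof.** (a) By (9) and (5), the affine function $L_{a_{i+1},\omega_{i+1}}$ is at least 1 at $w_i$ and at most 0 at $w_{i+1}$. By (3), its gradient has norm at most $M+2\Omega$. Hence, $\|w_{i+1}-w_i\|\ge1/(M+2\Omega)$. Summing (8) gives $\|w_k\|^2\ge k/(M+2\Omega)^2$, and it remains to apply (6).

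(b) On $\Re^{N+1}$, take
$$f(x)=\max\Big\{-1,\ -x^0,\ \max_{1\le i\le N}4N(x^0-x^i-2)\Big\}.$$
This function equals $-x^0$ on the unit ball and attains its minimum $-1$ at $(1,0,\dots,0)$.

Suppose that $\omega_k=0$ and that the pieces found are $-x^0$ and those with $i\le k$, where $k<N$. Consider the vector
$$y^0=1,\qquad y^i=\frac1{4N}\ \ (1\le i\le k),\qquad y^i=0\ \ (i>k),\qquad \tau=\frac12.$$
All inequalities of (5) are active at it. Subtract the vectors $(-g,\mu)$ of the $k$ steep pieces, each with the coefficient $1/(4N)^2$. The remainder has $y^0>0$, $\tau=1/2-k/(2N)>0$, and all other coordinates zero. It is a nonnegative combination of the vectors of $-x^0$ and $(0,\Omega)$, so the displayed vector is $w_k$.

Now $f(\bar x_k)=0$, and the oracle may return the gradient of the piece with $i=k+1$. By induction, $\omega_N=0$. ■

On the functions of part (b), SPACLIP halves the initial error within 200 iterations, however large $N$ is.

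## ALGORITHM WITH AN EXPLICIT SHIFT

Division of $\bar x_k=y_k/\tau_k$ by $\lambda_k$ amounts to increasing $\tau_k$. We show that a sufficient increase can be written down explicitly. Together with a rescaling of the vertical axis, it removes the linear programming problem, the one-dimensional search, and the parameter $\Omega$.

**Step 0.** Put $k=0$, $x_0=0$, and $a_0=(g_0,0)$ with $g_0\in\partial f(0)$. Put $\gamma=\|g_0\|$, and stop if $\gamma=0$.

**Step 1.** Put $\omega_k=-\min_{i\le k}f(x_i)$ and $r_k=\max\{1,\omega_k/\gamma\}$.

**Step 2.** Find $w_k=(y_k,\tau_k)$ minimizing $\|y\|^2+r_k^2\tau^2$ subject to $\tau\ge0$ and $L_{a_i,\omega_k}(w)\le0$ for $i\le k$. Stop if this system is inconsistent.

**Step 3.** Put
$$x_{k+1}=\frac{y_k}{\tau_k+1/(4\gamma r_k)}.$$

**Step 4.** Take any $g_{k+1}\in\partial f(x_{k+1})$. Put $\mu_{k+1}=g_{k+1}\cdot x_{k+1}-f(x_{k+1})$ and $a_{k+1}=(g_{k+1},\mu_{k+1})$. Increase $k$ by one and return to Step 1.

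**THEOREM 4.** Let $f$ be a finite convex function with $f(0)=0$ and a minimizer of norm at most $R$, where $R\ge1$. The algorithm stops only when the record is optimal, and
$$\delta_k\le\frac{8\max_{\|x\|\le R}f(x)}{\sqrt{k-\log_2R}}\qquad\text{for }k>\log_2R.$$

**Proof.** The case $\gamma=0$ is trivial. Put $G=R^{-1}\max_{\|x\|\le R}f(x)$. The inequality $f(x)\ge g_0\cdot x$ gives $\gamma\le G$ and $\omega_*\le\gamma R$. Thus, the numbers $r_i$ do not decrease and lie in $[1,R]$. By convexity, $f\le Gr_i$ on the ball of radius $r_i$, whence
$$\|g_{i+1}\|\le G+\mu_{i+1}/r_i.\tag{18}$$

Let $\delta_k>0$. For each $i\le k$, the vector $(x^*,1)/\delta_i$ is admissible at Step 2. In particular, the algorithm has not stopped, and the optimal values $Q_i$ of Step 2 satisfy $Q_k\le2R^2/\delta_k^2$. The admissible sets are nested and $r_{i+1}\ge r_i$, so
$$Q_{i+1}-Q_i\ge\|y_{i+1}-y_i\|^2+r_i^2(\tau_{i+1}-\tau_i)^2,\qquad i<k.\tag{19}$$

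If $\omega_{i+1}>2\gamma r_i$, then $r_{i+1}>2r_i$. This happens at most $\log_2R$ times. Consider any other index $i<k$, and put
$$\beta=\frac{\mu_{i+1}-\omega_{i+1}}{r_i}\ge-2\gamma,\qquad \theta=1+\frac{\beta}{4\gamma}\ge\frac12.$$
The inequality $f(x_{i+1})\ge-\omega_{i+1}$ means that $g_{i+1}\cdot x_{i+1}\ge\beta r_i$. By Step 3, this is equivalent to $L_{a_{i+1},\omega_{i+1}}(w_i)\ge\theta$.

The same affine function is nonpositive at $w_{i+1}$. By the Cauchy–Schwarz inequality, the right side of (19) is therefore at least $\theta^2/(\|g_{i+1}\|^2+\beta^2)$. Using (18) and $\theta\ge1/2$, we obtain
$$|\beta|=4\gamma|\theta-1|\le4G\theta,\qquad \|g_{i+1}\|\le G+\beta+2\gamma=G+\gamma(4\theta-2)\le4G\theta.$$
Hence, $Q_{i+1}-Q_i\ge1/(32G^2)$. Summation gives
$$\frac{k-\log_2R}{32G^2}\le Q_k\le\frac{2R^2}{\delta_k^2},$$
which is the required estimate. ■

For a 1-Lipschitz function, the maximum in Theorem 4 is at most $R$, so $\lceil64K^2+\log_2R\rceil$ iterations suffice. For Lipschitz functions, the order $K^2$ without knowledge of $R$ is also obtained in [6] by a different method. Theorem 4 obtains it within the separating plane family, and its estimate involves only the maximum of $f$ on the ball of radius $R$.

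## CONCLUSIONS

The effect of the clipping introduced in [8] has been determined up to absolute constants for convex Lipschitz functions, in the range (1) and with no restriction on the dimension. The standard separating plane method exceeds the optimal number of iterations by the factor $\psi(\Omega R/\varepsilon)$. Clipping replaces this factor by $\psi(\Omega)$, which does not depend on the accuracy, and makes a global Lipschitz bound unnecessary for a rate of order $k^{-1/2}$. The algorithm with an explicit shift removes the remaining factor at the price of $\log_2R$ additional iterations, and it calls the oracle once per iteration. All these results concern the worst case in exact arithmetic; no computational experiments were performed.
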